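\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vo}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Limits of Rounding Up and Down\\ in LPs for Multidimensional Knapsack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pritchard gave cost-dependent LPs of size $n^{O(k/\epsilon)}$ for $k$-dimensional packing and covering knapsack, whose optimal extreme points become near-optimal solutions when rounded down or up. We study how far this can be improved, among relaxations that imply the constraints of the na\"ive LP. For covering, the dependence on the costs cannot be removed. Already for $k=1$, a cost-independent relaxation that rounds up within a factor less than $2$ needs size $2^{\Omega(n)}$ in the worst case, and is not solvable in polynomial time unless $\mathsf P=\mathsf{NP}$. For polynomial-time solvability the threshold $2$ is sharp: for fixed $k$ and $\epsilon$ we achieve $2+\epsilon$, with an LP that is not known to have polynomial size. For packing, a cost-independent LP of size $n^{O(k^2/\epsilon)}$ rounds down within $1-\epsilon$. Finally, for small $\epsilon$ and large $n$, Pritchard's rounding guarantee requires size $n^{\Omega(k/\epsilon)}$ even when the costs are known. The lower bounds on size are unconditional and also hold for semidefinite programs.
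\end{abstract}

\section{Introduction}
The packing and covering versions of the \emph{$k$-dimensional knapsack problem} are
\[
\max\{cx \mid x\in\Z^n,\ 0\le x\le d,\ Ax\le b\}
\quad\text{and}\quad
\min\{cx \mid x\in\Z^n,\ 0\le x\le d,\ Ax\ge b\}.
\]
Here $A$ has $k$ rows, $A$ and $b$ are non-negative and integral, and $c\ge0$. We take each $d_i$ to be a finite positive integer, and $d=\vo$ is the \emph{0-1} case. An \emph{instance} is a feasible system $(A,b,d)$, and $\OPT(c)$ is its optimum for the costs $c$. Let $P$ be the convex hull of the integral solutions, and let $K$ be the feasible region of the na\"ive LP, in which integrality is dropped.

Extending work of Bienstock~\cite{Bi}, Pritchard~\cite{Pr} constructed for both versions an extended LP of size $n^{O(k/\epsilon)}$ with a strong property: every optimal extreme point, rounded down for packing or up for covering, has value within a factor $1\pm\epsilon$ of $\OPT(c)$. This LP depends on $c$. For packing he also gave a cost-independent LP, which needs a rounding procedure that consults the costs. He asked whether covering has a small cost-independent LP.

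We ask what is possible if the rounding property is kept. For LPs that depend on $c$, this property is what makes size an issue, since a small integrality gap alone can be obtained by adding to $K$ one inequality that bounds $cx$.

A \emph{relaxation} is a closed convex set $Q$ with
\[P\subseteq Q\subseteq K.\]
The second inclusion holds for the LPs of~\cite{Pr}, and for anything obtained from $K$ by cuts, disjunctions or lift-and-project. Our lower bounds rely on it. We say that $Q$ \emph{rounds up within $\alpha$ for $c$} if every extreme point $x$ of $Q$ that minimizes $cx$ has $c\lceil x\rceil\le\alpha\,\OPT(c)$. For packing, $Q$ \emph{rounds down within $1-\epsilon$ for $c$} if every extreme point that maximizes $cx$ has $c\lfloor x\rfloor\ge(1-\epsilon)\OPT(c)$.

A \emph{formulation} of a set is an LP or a semidefinite program (SDP) that projects onto it. Its \emph{size} is the number of inequalities, or the order of the semidefinite matrix. A family of rational polytopes, one for each instance, is \emph{tractable} if their vertices have polynomial encoding length and any rational linear function can be optimized over them exactly in polynomial time. Such a family can also be separated in polynomial time~\cite{GLS}.

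Our first result is that Pritchard's question has a negative answer if rounding up is required.

\begin{theorem}\label{t:cover}
Fix $1\le\alpha<2$, and consider relaxations of 0-1 covering instances with $k=1$ that round up within $\alpha$ for all $c\ge0$.
\begin{enumerate}
\item[(a)] For all large $n$ there is an instance with at most $n$ items for which every formulation of such a relaxation has size $2^{\Omega(n)}$.
\item[(b)] There is no tractable family of such relaxations unless $\mathsf P=\mathsf{NP}$.
\end{enumerate}
\end{theorem}

The constant in the exponent does not depend on $\alpha$. Up to this constant, (a) is tight, since $P$ itself has a formulation of size at most $2^n$. In (b), the number $2$ cannot be increased, and the threshold is the same for every fixed number of constraints:

\begin{theorem}\label{t:two}
Fix $k$ and $0<\epsilon\le1$. The $k$-dimensional covering instances have a tractable family of relaxations that round up within $2+\epsilon$ for all $c\ge0$.
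\end{theorem}

We do not know whether these relaxations have small formulations. Packing has no such threshold, and there one small LP can have both properties:

\begin{theorem}\label{t:pack}
Let $0<\epsilon\le1$. Every $k$-dimensional packing instance with $n\ge2$ items has a relaxation that rounds down within $1-\epsilon$ for all $c\ge0$ and has an LP formulation of size $n^{O(k^2/\epsilon)}$.
\end{theorem}

This is the size stated for the cost-independent LP of~\cite{Pr}. In Theorems~\ref{t:two} and~\ref{t:pack} we prove the guarantee relative to the LP value, so it also bounds the integrality gap. Our last result is that the exponent of Pritchard's cost-dependent LPs has the right order in both $k$ and $\epsilon$.

\begin{theorem}\label{t:size}
There are absolute constants $\epsilon_0,\kappa>0$ such that the following holds for $k\ge1$, $0<\epsilon\le\epsilon_0$ and $n\ge(k/\epsilon)^2$. There are a 0-1 packing instance, with at most $k$ constraints and at most $n$ items, and one cost vector $c>0$, such that every formulation of a relaxation that rounds down within $1-\epsilon$ for $c$ has size at least $n^{\kappa k/\epsilon}$. The same holds for covering and rounding up within $1+\epsilon$.
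\end{theorem}

\subsection{Related Work}
For 1-dimensional 0-1 covering, Bienstock and McClosky~\cite{BM} gave a cost-dependent LP of size $f(1/\epsilon)n^2$ with integrality gap $1+\epsilon$. Pritchard asked for a similar size bound for 2-dimensional packing. By Theorem~\ref{t:size}, no such bound is compatible with rounding up or down, even for $k=1$.

Among cost-independent LPs for covering, the knapsack-cover LP of Carr et al.~\cite{CFLP} has gap at most $2k$ and can be optimized approximately in polynomial time. For the 0-1 case with $k=1$, Bazzi et al.~\cite{BFHS} obtain gap $2+\epsilon$ with quasi-polynomial size. These results bound the gap, and do not say that extreme points can be rounded up. Theorem~\ref{t:two} is closer in spirit to the half-integrality of the vertex cover LP~\cite{NT}. Its plan of optimizing exactly over a cost-independent set of points is familiar from maximal-in-range mechanisms~\cite{DN}.

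The earlier size bounds that we know for knapsack concern the integer hull itself, or LPs without extra variables~\cite{FS}. For the integer hull, Pokutta and Van Vyve~\cite{PV} proved $2^{\Omega(\sqrt n)}$, the work of G\"o\"os et al.~\cite{GJW} gives $2^{\Omega(n/\log n)}$, and Pelleriti and Pokutta~\cite{PP} recently proved $2^{\Omega(n)}$, also for SDPs. We use two results of~\cite{PP} as black boxes. Theorem~\ref{t:cover} extends their knapsack bound from the integer hull to relaxations that may lose almost a factor $2$ when rounded. On the algorithmic side, Bringmann et al.~\cite{BKW} give an approximation scheme for packing with exponent $(k-1)/(2\epsilon)+O(k)$. The lower bounds on running time in~\cite{KS,DKM} need complexity assumptions, while Theorem~\ref{t:size} needs none.

\subsection{Overview}
In a covering problem, an optimal point stays optimal when the items it takes fully are made free. The rounding guarantee can therefore be applied again at each smaller scale of weights, and this forces a whole face to be integral (Section~\ref{s:cover}). Above the factor $2$ we may average two integral solutions, which lets us cut short any search that meets too many of them (Section~\ref{s:two}). For packing we truncate the guessed items instead of fixing them (Section~\ref{s:pack}). Theorem~\ref{t:size} uses a system of equations that stays hard when a small part of it is fractional (Section~\ref{s:size}).

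We use three standard observations. First, a vertex of a polytope defined by $k$ inequalities and by bounds on the variables has at most $k$ coordinates strictly between their bounds. Second, adding equations and projecting do not increase the size of a formulation. Third, a system of equations with non-negative integral data can be \emph{aggregated} into one such equation with the same 0-1 solutions, by adding up $D^j$ times the $j$th equation for a large integer $D$.

\section{Rounding Up and Subset Sum}\label{s:cover}
We show that rounding up within less than $2$ forces a relaxation to describe a subset sum problem exactly.

\begin{lemma}\label{l:face}
Fix $1\le\alpha<2$. Given $a\in\Z_{\ge0}^m$ and $\beta\in\Z_{\ge0}$, we can construct in polynomial time a 0-1 covering instance with $k=1$ and $2m+1$ items, and an affine subspace $\mathcal A$, with the following property. If a relaxation $Q$ rounds up within $\alpha$ for all $c\ge0$, then $Q\cap\mathcal A$ projects onto $\conv\{y\in\{0,1\}^m\mid ay=\beta\}$.
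\end{lemma}

\begin{proof}
Choose an integer $\Lambda\ge\max\{2,\beta\}$ with $\alpha\Lambda/(\Lambda-1)<2$, and put $W_i=\Lambda^{m+2-i}$. For $i=1,\dots,m$ there is a pair of items: $(i,0)$ of weight $W_i$, and $(i,1)$ of weight $W_i+a_i$. One more item $*$ has weight $W_{m+1}=\Lambda$. Writing $w$ for the weights, the constraint is
\[wx\ge b:=\beta+W_1+\dots+W_m .\]
For $0\le s\le m$ let
\[F_s=\{x\in Q\mid wx=b,\ x_*=0,\ x_{i,0}+x_{i,1}=1\text{ for all }i\le s\}.\]
We prove by induction that $F_s$ is a face of $Q$, possibly empty, whose extreme points are integral on the first $s$ pairs. For $s=0$ this holds because $Q\subseteq K$.

Let $s\ge1$ and let $v$ be an extreme point of $F_{s-1}$, and hence of $Q$. In each of the first $s-1$ pairs, one item has value $1$ in $v$. Let $J$ be the set of these items, and let $c$ be zero on $J$ and equal to $w$ elsewhere. Every $x\in Q$ satisfies
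\[cx=wx-\sum_{e\in J}w_ex_e\ \ge\ b-\sum_{e\in J}w_e=cv,\]
so $v$ is optimal for $c$. The set $J\cup\{(s,0),\dots,(m,0),*\}$ is feasible, since $\Lambda\ge\beta$. Hence
\[c\lceil v\rceil\le\alpha\,\OPT(c)\le\alpha(W_s+\dots+W_{m+1})\le\frac{\alpha\Lambda}{\Lambda-1}W_s<2W_s.\]
Both items of pair $s$ cost at least $W_s$, so one of $v_{s,0}$ and $v_{s,1}$ is zero. Thus $v_{s,0}+v_{s,1}\le1$, and equality implies that both are integral. This holds at every extreme point of the compact convex set $F_{s-1}$. So $x_{s,0}+x_{s,1}\le1$ is valid on $F_{s-1}$, and the face it defines is $F_s$, which completes the induction.

Let $\mathcal A$ be given by the equations of $F_m$, and project by $y_i=x_{i,1}$. The extreme points of $F_m$ map to 0-1 solutions of $ay=\beta$. Every such solution arises, because $P\subseteq Q$.
\end{proof}

\begin{fact}[Pelleriti and Pokutta {\cite[Main Theorem 4]{PP}}]\label{f:stab}
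There is a constant $\Delta$ such that for all large $N$, some $N$-vertex graph of maximum degree at most $\Delta$ has a stable set polytope whose formulations all have size $2^{\Omega(N)}$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{t:cover}]
For (a), we encode stable sets as in~\cite{PV,PP}. Take a variable for each vertex and each edge of the graph in Fact~\ref{f:stab}, and the equation $y_u+y_v+y_{uv}=1$ for each edge $uv$. The 0-1 solutions project onto the stable sets. Aggregate the equations and apply Lemma~\ref{l:face}. The resulting instance has $O(N)$ items, and a formulation of $Q$ yields one of the stable set polytope that is no larger.

For (b), if $Q$ comes from a tractable family, the ellipsoid method decides in polynomial time whether $Q\cap\mathcal A$ is empty~\cite{GLS}. By Lemma~\ref{l:face} this solves subset sum.
\end{proof}

\section{Averaging and the Factor $2+\epsilon$}\label{s:two}
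Rounding up at most doubles a coordinate, unless it lies strictly between $0$ and $\frac12$. We allow a few such coordinates, but only when the LP could replace them by other items. An optimal point then uses them only if they are cheap.

Fix a covering instance, and let $\gamma=\lceil2/\epsilon\rceil$ and $M=k^2\gamma$. In a point $x\in K$, item $i$ is \emph{tight} if $x_i\in\{0,d_i\}$, \emph{low} if $0<x_i<\frac12$, \emph{central} if $\frac12\le x_i\le d_i-\frac12$, and \emph{high} otherwise. A \emph{reserve} for a set $X$ of items is a family of pairwise disjoint sets $U_{i,j}$, for $i\in X$ and $1\le j\le k$, where $U_{i,j}$ consists of $\gamma$ items $u$ with $A_{ju}\ge A_{ji}$. Call $x\in K$ \emph{good} if it has at most $k$ low items and they have a reserve made of central items. Our relaxation is
\[Q=\conv\{x\mid x\text{ is good}\}.\]
It does not depend on $c$. Integral solutions have no low items, so $P\subseteq Q\subseteq K$.

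The good points form a finite union of polytopes, which we call \emph{cells}. To get a cell, choose a set $X$ of at most $k$ items and a reserve for $X$ that avoids $X$. Then restrict $K$ by confining the items of $X$ to $[0,\frac12]$, those of the reserve to $[\frac12,d_i-\frac12]$, and each other item to one of $\{0\}$ and $[\frac12,d_i]$. Hence $Q$ is a polytope, and each of its vertices is a vertex of a cell. In particular, each vertex is good, has polynomial encoding length, and has at most $k$ items that are low or high.

\begin{lemma}\label{l:round}
If $c\ge0$ and the vertex $x$ minimizes $cx$ over $Q$, then $c\lceil x\rceil\le(2+\epsilon)cx$.
\end{lemma}

\begin{proof}
Let $i$ be low, and let $u_j$ be a cheapest item of $U_{i,j}$. Increase each of $x_{u_1},\dots,x_{u_k}$ by $x_i$, and set $x_i$ to zero. No row of $Ax$ decreases, and the upper bounds still hold because the $u_j$ were central. No item becomes low, and the reserve sets of the other low items are untouched. So the new point is good, and optimality gives
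\[c_i\le\sum_{j}c_{u_j}\le\frac1\gamma\sum_j\sum_{u\in U_{i,j}}c_u\le\frac2\gamma\sum_j\sum_{u\in U_{i,j}}c_ux_u .\]
As the sets $U_{i,j}$ are disjoint, the low items have total cost at most $(2/\gamma)cx\le\epsilon\,cx$. Every other item has $\lceil x_i\rceil\le2x_i$.
\end{proof}

It remains to optimize over $Q$, and from now on $c$ is any rational vector. \emph{Order $j$} lists the items by non-increasing $A_{ji}$, with ties broken in a fixed way. Given a set $I$ of items and a point $y$, let $S_j(y)$ consist of the first $M$ items of $I$, in order $j$, that are not tight in $y$. If there are fewer than $M$, it consists of all of them. Call $y$ \emph{$j$-balanced} if all items of $S_j(y)$ are central. For a polytope $R\subseteq K$, let $\tau(R)$ be the least cost of a point of $R$ in which all of $I$ is tight, or $\infty$ if there is none.

\begin{lemma}\label{l:avg}
Given $I$ and an explicitly described polytope $R\subseteq K$, we can either find $y\in R$ that is $j$-balanced for all $j$ and has $cy\le\tau(R)$, or correctly report that $\tau(R)=\infty$. For fixed $k$ and $M$ this takes polynomial time.
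\end{lemma}

\begin{proof}
We define procedures $\mathcal B_0,\dots,\mathcal B_k$, where $\mathcal B_j$ does what is claimed but guarantees balance only in the orders $1,\dots,j$. The procedure $\mathcal B_0$ solves the LP over $R$.

Let $j\ge1$. A \emph{prefix} $\pi$ of length $t$ fixes each of the first $t$ items of $I$, in order $j$, to $0$ or to its upper bound. Let $y^\pi$ be the output of $\mathcal B_{j-1}$ on $R$ with these items fixed. The procedure $\mathcal B_j$ keeps a list of prefixes through stages $t=0,\dots,|I|$. Stage $0$ starts with the empty prefix, and each later stage starts by replacing every prefix by its two extensions. In each stage we discard the prefixes for which $\mathcal B_{j-1}$ reports $\infty$. If more than $(n+1)^{kM}$ remain, we \emph{prune} the list to the $(n+1)^{kM}$ prefixes with least $cy^\pi$.

Each pruning produces a candidate output, as follows. The tuple $(S_1(y^\pi),\dots,S_{j-1}(y^\pi))$ takes at most $(n+1)^{(k-1)M}$ values, so at least $(n+1)^M$ of the kept prefixes share a tuple. At most $(n+1)^{M-1}$ prefixes differ from a given one in fewer than $M$ places. So two kept prefixes $\pi,\pi'$ have the same tuple and differ in at least $M$ places. The candidate is $y=\frac12(y^\pi+y^{\pi'})\in R$.

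We check that $y$ is balanced. An item that is tight in both points is tight or central in $y$, since the value $d_i/2$ is central. So the first $t$ items of $I$ in order $j$ are tight or central in $y$, and at least $M$ of them are central. Thus $y$ is $j$-balanced. For $h<j$, consider the initial segment of $I$ in order $h$ that ends with the last item of $S_h(y^\pi)$, or all of $I$ if $|S_h(y^\pi)|<M$. Each item in it is tight in both points or central in both, so it is tight or central in $y$. The items of $S_h(y^\pi)$ stay central, so the segment contains $S_h(y)$. Thus $y$ is $h$-balanced.

The points $y^\pi$ of the final list are also candidates. They are balanced because all of $I$ is tight in them. We return the cheapest candidate, and report $\infty$ if there is none.

Suppose $x^*$ attains $\tau(R)<\infty$. By induction, every prefix $\pi$ of $x^*$ yields a point with $cy^\pi\le\tau(R)$. If these prefixes stay in the list until the end, some final candidate costs at most $\tau(R)$. Otherwise one of them is removed by a pruning. Then all points kept in that pruning cost at most $\tau(R)$, and so does its candidate. Finally, $\mathcal B_j$ makes $n^{O(kM)}$ calls to $\mathcal B_{j-1}$, so $n^{O(k^2M)}$ LPs are solved in all.
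\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}]
By Lemma~\ref{l:round} it suffices to find a good point of least cost. A \emph{guess} consists of disjoint sets $X,X',C$ of items, with $|X|,|X'|\le k$ and $|C|\le(k+1)M$, together with a reserve for $X$ inside $C$. There are $n^{O(kM)}$ guesses. For each one, let $R$ be $K$ with the items of $X$ confined to $[0,\frac12]$, those of $X'$ to $[\frac12,d_i]$, and those of $C$ to $[\frac12,d_i-\frac12]$. Call an item outside these three sets \emph{free} if in each order it is preceded by at least $M$ items of $C$. Let $I$ consist of the items outside the three sets that are not free.

Apply Lemma~\ref{l:avg}, and skip the guess if it reports $\infty$. Otherwise we get a point $y$. Fix at their values in $y$ the tight items of $I$ and the items of $S_1(y)\cup\dots\cup S_k(y)$. Let $x$ be an optimal vertex of $R$ with these items fixed, so that $cx\le cy$.

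We claim that $x$ is good. No bound on a variable lies in $(0,\frac12)$, so $x$ has at most $k$ low items. Those in $X$ use their guessed reserve sets. Any other low item is either free, or is an item of $I$ that is not tight in $y$ and lies in no $S_j(y)$. In both cases it is preceded in each order by at least $M$ items that are central in $x$. A whole reserve uses at most $k^2\gamma=M$ items, so we can choose the missing sets $U_{i,j}$ greedily.

Now let $x^*$ be an optimal vertex of $Q$. One guess has $X$ and $X'$ equal to its low and high items, and has $C$ equal to its reserve together with its first $M$ central items in each order (all of them, if there are fewer). Then $x^*\in R$, and every central item of $x^*$ outside $C$ is free. So all of $I$ is tight in $x^*$, and this guess gives $cx\le cy\le\tau(R)\le cx^*$. The cheapest point over all guesses is therefore optimal.
\end{proof}

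\section{Rounding Down without Knowing $c$}\label{s:pack}
Like~\cite{Bi,Pr}, we guess the heaviest items in each row. The change is that these items remain variables. We lower their weights to a common value and deduct the excess from the capacity in advance. All items then become small, and duality shows that the fractional ones are cheap.

\begin{proof}[Proof of Theorem~\ref{t:pack}]
Let $\gamma=\lceil k/\epsilon\rceil$. We associate a polytope $K_z$ with each integral solution $z$. If $\|z\|_1<\gamma$, let $K_z=\{z\}$. Otherwise let $\sigma_j$ be the $\gamma$th largest weight in row $j$ among the items of $z$, counted with multiplicity. Put $\bar A_{ji}=\min\{A_{ji},\sigma_j\}$. Put $\bar d_i=z_i$ if $A_{ji}>\sigma_j$ for some $j$, and $\bar d_i=d_i$ otherwise. Define
\[\bar b=b-(A-\bar A)\bar d,\qquad K_z=\{x\mid 0\le x\le\bar d,\ \bar Ax\le\bar b\}.\]
Every $x\in K_z$ has $Ax\le\bar b+(A-\bar A)\bar d=b$, so $K_z\subseteq K$. Also $(A-\bar A)\bar d=(A-\bar A)z$, so $z\in K_z$. In particular $\bar b_j\ge\bar A_jz\ge\gamma\sigma_j\ge\gamma\bar A_{ji}$ for all $i,j$.

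Thus $Q=\conv\bigcup_zK_z$ is a relaxation. For $\|z\|_1\ge\gamma$, mark $\gamma$ heaviest copies in $z$ for each row. Deleting the unmarked copies changes neither $\sigma$ nor $\bar d$. So only the at most $(n+1)^{k\gamma}$ solutions with $\|z\|_1\le k\gamma$ are needed, and disjunctive programming~\cite{Ba} gives an LP formulation of size $n^{O(k^2/\epsilon)}$.

An optimal vertex $x$ of $Q$ is an optimal vertex of some $K_z$. If $\|z\|_1<\gamma$, it is integral. Otherwise it has at most $k$ fractional coordinates. Let $y\ge0$ be the multipliers of $\bar Ax\le\bar b$ in an optimal dual solution. The upper bounds contribute non-negatively to the dual objective, so $y\bar b\le cx$. If $x_i$ is fractional, complementary slackness gives
\[c_i=\sum_jy_j\bar A_{ji}\le y\bar b/\gamma\le cx/\gamma .\]
Hence $c\lfloor x\rfloor\ge(1-k/\gamma)cx\ge(1-\epsilon)cx$.
\end{proof}

\section{The Exponent $k/\epsilon$ Is Necessary}\label{s:size}
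We will use $\Theta(k)$ groups of items, with $\Theta(1/\epsilon)$ items to be chosen from each group. The rounding guarantee makes most groups integral, so we need equations that stay hard when the others are ignored. We build them from two known results.

\begin{fact}[Gallager {\cite[Chapter 2]{Ga}}]\label{f:ldpc}
There is $\delta>0$ such that for every large multiple $p$ of $24$ there is a 0-1 matrix $H_p$ with $p$ rows and $p/8$ columns, with $3$ ones in each row and $24$ in each column, in which no non-empty set of at most $\delta p$ rows sums to zero modulo $2$.
\end{fact}

A set of strings is \emph{$t$-wise uniform} if a uniformly random member is uniform on every $t$ coordinates. We write $\dist$ for Hamming distance.

\begin{fact}[Pelleriti and Pokutta {\cite[Example 1.2 and Corollary 3.6]{PP}}]\label{f:ham}
There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. Let $t\ge1$ and $0<\eta\le1$. Let $\mathcal U,\mathcal V\subseteq\{0,1\}^N$ be $2t$-wise uniform, with $\dist(u,v)\ge\eta N$ for all $u\in\mathcal U$, $v\in\mathcal V$. Then the positive semidefinite rank $\rho$ of the matrix $(\dist(u,v)-\eta N)_{u,v}$ satisfies $\kappa_2\rho^2\ge\eta\exp(\kappa_1t\eta^{3/2})$.
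\end{fact}

We combine this with the factorization theorem~\cite{Ya,GPT} (see~\cite[Theorem 2.4]{PP}). It says that if $F$ has a formulation of size $s$, then a matrix of values, at points of $F$, of affine functions that are non-negative on $F$ has positive semidefinite rank at most $s+1$.

\begin{lemma}\label{l:robust}
There is a constant $q_0\ge192$, divisible by $24$, with the following property. Let $q\ge q_0$ be a multiple of $24$ and let $r,L$ be positive integers. Then there is a system $Ex=h$ of at most $6q$ equations, with non-negative integral data and with a 0-1 solution, such that:
\begin{enumerate}
\item[(i)] The variables are partitioned into at most $3q$ groups, each of at most $r7^{q_0L}$ variables. For each group, one of the equations says that its variables sum to $r$.
\item[(ii)] Let $F\subseteq\{x\mid0\le x\le\vo,\ Ex=h\}$ be a closed convex set containing all 0-1 solutions. If each extreme point of $F$ is integral on all but at most $q/384$ groups, then every formulation of $F$ has size at least $2^{qrL}$.
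\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell=q_0rL$ and $N=q\ell$. We use the dual of a tensor product code, namely
\[\mathcal C=\bigl\{(H_qY+ZH_\ell^{\mathsf T})\bmod2\ \bigm|\ Y\in\{0,1\}^{(q/8)\times\ell},\ Z\in\{0,1\}^{q\times(\ell/8)}\bigr\}.\]
If a binary matrix is orthogonal to $\mathcal C$, each of its columns is a dependency among the rows of $H_q$, and each of its rows is a dependency among the rows of $H_\ell$. If it is non-zero, it therefore has more than $\delta q$ non-zero rows, each with more than $\delta\ell$ ones. So $\mathcal C$ and all its cosets are $\lfloor\delta^2N\rfloor$-wise uniform. Moreover $|\mathcal C|\le2^{N/4}$, and a Hamming ball of radius $N/8$ has at most $2^{0.55N}$ points. Hence some word is at distance more than $N/8$ from $\mathcal C$, and so is every word of its coset $\mathcal U$.

The system will encode the integer matrix equation
\begin{equation}\label{e:mat}
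H_qY+ZH_\ell^{\mathsf T}+S=6J,
\end{equation}
where $J$ is the all-ones matrix and $S\in\{0,\dots,6\}^{q\times\ell}$. Each pair $Y,Z$ determines such an $S$, and $S\bmod2$ is the corresponding codeword.

There is one group for each row of $Y$, $Z$ and $S$, so there are $17q/8$ groups. Cut each of these rows into $r$ blocks of equal length. The group has a variable for each block and each way of filling that block with allowed entries. This gives at most $7^{q_0L}$ variables per block. If $n_p$ is the sum of the variables of block $p$, the group has the two equations
\[\sum_{p=1}^rn_p=r,\qquad\sum_{p=1}^r(r+1)^pn_p=\sum_{p=1}^r(r+1)^p .\]
When the group is integral, uniqueness of base-$(r+1)$ expansions gives $n_p=1$ for all $p$, so the group spells out a row.

Regard each entry of $Y,Z,S$ as a linear function of $x$: sum the variables of its block, each multiplied by the value it gives to that entry. For $i=1,\dots,q$ add the equation
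\[\sum_{f=1}^\ell13^f\,(H_qY+ZH_\ell^{\mathsf T}+S)_{if}=\sum_{f=1}^\ell6\cdot13^f .\]
It involves five groups, namely three rows of $Y$ and row $i$ of each of $Z$ and $S$. If all five are integral, the matrix entries on the left lie in $\{0,\dots,12\}$, and so row $i$ of~\eqref{e:mat} holds. There are $21q/4$ equations in all, and each $V\in\mathcal C$ is encoded by some 0-1 solution $x^V$. This gives (i).

For $u\in\mathcal U$, define a linear function $\phi_u$ as follows. A variable that fills a block of $S$ has as its coefficient the number of entries of that filling whose parity disagrees with $u$. All other coefficients are zero. Then $\phi_u(x^V)=\dist(u,V)$.

Let $v$ be an extreme point of $F$. Call $i\in\{1,\dots,q\}$ \emph{damaged} if one of its five groups is not integral in $v$. A group damages at most $24$ indices, so at most $q/16$ are damaged. Form binary matrices $Y',Z'$ from the rows that $v$ spells out, with zero rows for the non-integral groups, and let $V'$ be their codeword. For undamaged $i$, row $i$ of $S$ agrees modulo $2$ with row $i$ of $V'$. The damaged rows contribute non-negatively to $\phi_u(v)$, so
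\[\phi_u(v)\ge\dist(u,V')-\frac q{16}\,\ell\ge\frac N{16}.\]
Thus $\phi_u-N/16$ is non-negative on $F$, and its value at $x^V$ is $\dist(u,V)-N/16$. Apply Fact~\ref{f:ham} with $\eta=1/16$ and $t=\lfloor\delta^2N/2\rfloor$. It shows that every formulation of $F$ has size $2^{\Omega(N)}$, with constants that do not depend on $q_0$. Since $N=q_0\cdot qrL$, a large enough $q_0$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:size}]
Let $\epsilon_0=7^{-q_0}$. If $k\ge6q_0$, let $q$ be the largest multiple of $24$ with $6q\le k$, and otherwise let $q=q_0$. In both cases $q\ge k/12$. Take the system of Lemma~\ref{l:robust} with
\[r=\Bigl\lfloor\frac1{6q_0\epsilon}\Bigr\rfloor\ge1,\qquad L=\Bigl\lfloor\frac{\log_7n}{2q_0}\Bigr\rfloor\ge1 .\]
It has at most $n$ variables, because $3qr\le k/\epsilon\le\sqrt n$ and $7^{q_0L}\le\sqrt n$. Also $2^{qrL}=n^{\Omega(k/\epsilon)}$. All its solutions have the same sum $T\le3qr$, and $\epsilon T\le q/(2q_0)$. It suffices to give an instance and costs for which each relaxation $Q$ in the theorem has a face $F$ as in Lemma~\ref{l:robust}(ii).

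Suppose first that $k\ge6q_0$. Use the constraints $Ex\le h$ for packing or $Ex\ge h$ for covering, and let $c=\vo$. By (i), the optimum is $T$ over both $P$ and $K$. Since $Q\subseteq K$, the set $F=\{x\in Q\mid Ex=h\}$ is a face of $Q$, and all its points are optimal. When an extreme point of $F$ is rounded, the sum in each non-integral group moves away from $r$ by at least $1$, always in the same direction. So at most $\epsilon T\le q/384$ groups are non-integral, as required.

Now suppose that $k<6q_0$, so that $\epsilon T\le\frac12$. Aggregate the system into $ax=\beta$, and note that $\beta\le\|a\|_1$. Choose an integer $\Lambda>4\|a\|_1$, and use one constraint, with weights $w=\Lambda\vo+a$ and right-hand side $b=\Lambda T+\beta$. Let $c=w$, so that $\OPT(c)=b$. Let $v$ be an extreme point of the optimal face $F'=\{x\in Q\mid wx=b\}$. For packing,
\[w\lfloor v\rfloor\ge(1-\epsilon)b\ge(T-\tfrac12)\Lambda>(T-1)\Lambda+\|a\|_1,\]
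so $\|v\|_1\ge\|\lfloor v\rfloor\|_1\ge T$. For covering,
\[w\lceil v\rceil\le(1+\epsilon)b\le(T+\tfrac12)\Lambda+2\beta<(T+1)\Lambda,\]
so $\|v\|_1\le\|\lceil v\rceil\|_1\le T$. In either case $F=\{x\in F'\mid\sum_ix_i=T\}$ is a face whose extreme points are integral. They satisfy $ax=\beta$, so $F$ is the convex hull of the 0-1 solutions of $Ex=h$, and Lemma~\ref{l:robust}(ii) applies.
\end{proof}

\section{Discussion}
Our definition asks that \emph{every} optimal extreme point round well, as is proved in~\cite{Pr}. For polytopes this can be weakened. A vertex that is optimal for $c>0$ is the unique optimum for some positive costs arbitrarily close to $c$. By continuity, Theorem~\ref{t:size} still holds if we only ask that \emph{some} optimal solution round well, but ask it throughout a neighbourhood of $c$. Likewise Theorem~\ref{t:cover} holds if some optimal solution rounds well for each $c>0$. This is because the vertex $v$ in Lemma~\ref{l:face} is also optimal for the positive costs $(1-\eta)c+\eta w$, where $0<\eta\le1$.

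Our lower bounds concern rounding, and they do not rule out small LPs with a small integrality gap. They also use $Q\subseteq K$, and we do not know whether omitting the knapsack constraints can help.

Two quantitative questions remain. For cost-independent packing LPs that round down, the best exponent has order $1/\epsilon$ for each fixed $k$, but its dependence on $k$ is only known to lie between linear and quadratic. For covering, we do not know whether the factor $2+\epsilon$ can be achieved with polynomial size, or whether a tractable family can achieve exactly $2$.

\end{document}
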